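\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\ens}{\pi_{\mathrm{ens}}}

\title{One Identity Links Deep Ensembles to Empirical Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ensembles are a standard tool for quantifying uncertainty, and their
relationship to Bayesian inference has long been debated. Loaiza-Ganem,
Villecroze, and Wang interpreted them as empirical Bayes by characterizing the
maximizers of the evidence lower bound (ELBO) when the prior is learned without
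restrictions: the prior and the variational posterior must coincide and be
carried by the maximum-likelihood parameters. Their proof treats the two
implications separately, and the converse takes two arguments by contradiction,
a second representation of the ELBO, and a case distinction. We prove the same
statement in two short steps: $(i)$ the ELBO falls short of the maximal
log-likelihood by a sum of two nonnegative terms, one for each optimality
condition; and $(ii)$ a point mass makes both terms vanish. The argument also
shows how far the flexibility assumptions can be weakened.
\end{abstract}

\section{Introduction}

A neural network is more useful when its predictions come with a measure of
their reliability. Bayesian neural networks (BNNs) supply one by averaging
predictions over a posterior distribution on the weights
\citep{graves2011,blundell2015}, while deep ensembles average over independent
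training runs \citep{lakshminarayanan2017}. \citet{loaiza2025} connected the two
through \emph{empirical Bayes}, in which the prior is fitted to the data. Their
main result, Proposition~1 of that paper, determines all the maximizers of the
evidence lower bound (ELBO) when every prior is allowed and the variational
family is rich enough. An ensemble of maximum-likelihood estimators gives one of
these maximizers.

Here we give a simpler proof of that result. The ELBO is usually compared with
the log marginal likelihood, but this benchmark moves when the prior does. We
compare it with the maximal log-likelihood, which is a constant. The difference
splits into two nonnegative terms, and the two optimality conditions say exactly
that these terms are zero. Necessity and sufficiency then follow together.

\paragraph{What is claimed here}
The proposition is due to \citet{loaiza2025}, and we prove it with the same
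hypotheses and conclusion, using none of their results. Our contribution is the
shorter argument. Its ingredients are standard, and Section~\ref{sec:related}
says which of them it shares with the original proof.

\section{Background}

Fix a dataset $\D$, a measurable parameter space $\Theta$, and a measurable
likelihood $\theta\mapsto p(\D\mid\theta)\in[0,\infty)$. We write
$\Delta(\Theta)$ for the set of probability distributions on $\Theta$ and
$\delta_\theta$ for the point mass at $\theta$. Our conventions are
$\log 0=-\infty$ and $0\log 0=0$. From integration theory we need the fact that
a function with values in $[0,\infty]$ has integral zero exactly when it
vanishes almost everywhere.

\subsection{Empirical Bayes}

A prior $\pi\in\Delta(\Theta)$ has marginal likelihood and posterior
\begin{equation}\label{eq:bayes}
  p_\pi(\D)=\E_{\theta\sim\pi}[p(\D\mid\theta)],
  \qquad
  \pi(d\theta\mid\D)=\frac{p(\D\mid\theta)}{p_\pi(\D)}\,\pi(d\theta),
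\end{equation}
the latter being defined when $0<p_\pi(\D)<\infty$. Maximum marginal likelihood
selects, from a class $\Pi\subset\Delta(\Theta)$, a prior for which $p_\pi(\D)$
is largest.

\subsection{Variational Inference}

Given a second class $\Q\subset\Delta(\Theta)$, variational inference with a
learned prior maximizes
\begin{equation}\label{eq:elbo}
  \ELBO(q,\pi)=\E_{\theta\sim q}[\log p(\D\mid\theta)]-\KL(q\,\Vert\,\pi)
\end{equation}
over $(q,\pi)\in\Q\times\Pi$. Here $\KL(q\,\Vert\,\pi)=\int r\log r\,d\pi$ if
$q$ has a density $r$ with respect to $\pi$, and $\KL(q\,\Vert\,\pi)=\infty$
otherwise. Our likelihood will be bounded, so the ELBO is always a well-defined
element of $[-\infty,\infty)$.

\subsection{Deep Ensembles}

An ensemble with members $\theta_1^*,\dots,\theta_M^*$ averages its predictions
over
\begin{equation}\label{eq:ens}
  \ens=\frac1M\sum_{m=1}^M\delta_{\theta_m^*}.
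\end{equation}
Like \citet{loaiza2025}, we idealize training by taking each member to be a
global maximizer of the likelihood.

\section{How One Identity Determines the Maximizers of the ELBO}

We first recall Gibbs' inequality. The original proof takes this textbook fact
for granted; we include its derivation to keep the paper self-contained.

\begin{observation}[Gibbs' inequality]\label{obs:gibbs}
For all $q,\pi\in\Delta(\Theta)$ we have $\KL(q\,\Vert\,\pi)\ge0$, with equality
if and only if $q=\pi$.
\end{observation}

\begin{proof}
If $q$ has no density with respect to $\pi$, then $q\ne\pi$ and the divergence
is infinite. If it has density $r$, then
$\KL(q\,\Vert\,\pi)=\int(r\log r-r+1)\,d\pi$. The integrand equals
$\int_1^r\log s\,ds$, which is nonnegative and vanishes exactly where $r=1$.
\end{proof}

The three hypotheses are those of \citet{loaiza2025}.

\begin{assumption}\label{a1}
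The likelihood has a largest value $c^*$, and $c^*>0$. We write
$\Theta^*=\{\theta\in\Theta:p(\D\mid\theta)=c^*\}$.
\end{assumption}

\begin{assumption}\label{a2}
Every prior is allowed: $\Pi=\Delta(\Theta)$.
\end{assumption}

\begin{assumption}\label{a3}
The class $\Q$ contains the posterior of every prior that maximizes the marginal
likelihood over $\Pi$.
\end{assumption}

\begin{proposition}[\citealp{loaiza2025}]\label{prop:main}
Suppose Assumptions~\ref{a1}--\ref{a3} hold. A pair $(q^*,\pi^*)\in\Q\times\Pi$
maximizes the ELBO over $\Q\times\Pi$ if and only if
\begin{enumerate}[label=(\Alph*),nosep]
  \item $q^*(\Theta^*)=1$, and
  \item $\pi^*=q^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Subtracting \eqref{eq:elbo} from the finite constant $\log c^*$ gives, for every
pair $(q,\pi)$,
\begin{equation}\label{eq:gap}
  \log c^*-\ELBO(q,\pi)
  =\E_{\theta\sim q}\bigl[\log c^*-\log p(\D\mid\theta)\bigr]
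  +\KL(q\,\Vert\,\pi).
\end{equation}
Both terms on the right lie in $[0,\infty]$. The first vanishes exactly when
$q(\Theta^*)=1$, since its integrand is zero on $\Theta^*$ and positive
elsewhere. The second vanishes exactly when $\pi=q$. It therefore suffices to
find one pair in $\Q\times\Pi$ at which both vanish, for then the maximizers are
precisely the pairs at which they do.

Let $\delta$ be the point mass at an element of $\Theta^*$. It belongs to $\Pi$
by Assumption~\ref{a2}, and it maximizes the marginal likelihood because
$p_\pi(\D)\le c^*=p_\delta(\D)$ for every $\pi$. By \eqref{eq:bayes} it is its
own posterior, so it belongs to $\Q$ by Assumption~\ref{a3}. Hence
$(\delta,\delta)$ is such a pair.
\end{proof}

Note that nothing above requires the two terms in \eqref{eq:gap} to be finite.
Likelihoods with zeros, singular pairs $(q,\pi)$, and priors with zero marginal
likelihood are all covered.

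The interpretation of ensembles is recovered by repeating the second paragraph
of the proof with $\ens$ in place of $\delta$. The likelihood equals $c^*$
almost surely under $\ens$, so $p_{\ens}(\D)=c^*$ and the ratio in
\eqref{eq:bayes} is almost surely $1$. Thus $\ens$ maximizes the marginal
likelihood and is its own posterior, and $(\ens,\ens)$ is an admissible pair
that maximizes the ELBO. Averaging over the ensemble is therefore exact
posterior averaging under an empirical Bayes prior.

The proof also isolates the role of flexibility. Assumptions~\ref{a2}
and~\ref{a3} were used only to obtain the following condition:
\begin{equation}\label{eq:weak}
  \text{some }\mu\in\Q\cap\Pi\text{ satisfies }\mu(\Theta^*)=1.
\end{equation}
Proposition~\ref{prop:main} thus holds under Assumption~\ref{a1} and
\eqref{eq:weak} alone. As long as the ELBO has a maximizer, no weaker condition
will do, since a maximizer satisfying (A) and (B) gives \eqref{eq:weak} with
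$\mu=q^*$. For example, \eqref{eq:weak} holds when $\Q$ and $\Pi$ both consist
of the equally weighted mixtures of $M$ point masses, with repetitions allowed.
For these classes the maximizers of the ELBO are exactly the pairs $(\ens,\ens)$
given by $M$-member ensembles.

\section{Relationship to Existing Work}\label{sec:related}

\paragraph{The original proof}
The closest work is that of \citet{loaiza2025}, whose proof is the only earlier
one of Proposition~\ref{prop:main} that we know. They obtain sufficiency by
dropping the KL term and bounding the expected log-likelihood. They then derive
(B) by contradiction, checking that the expected log-likelihood is finite and
comparing $(q^*,\pi^*)$ with $(q^*,q^*)$. For (A) they argue by contradiction
again, now using the representation
\begin{equation}\label{eq:evidence}
  \ELBO(q,\pi)=\log p_\pi(\D)-\KL\bigl(q\,\Vert\,\pi(\,\cdot\mid\D)\bigr),
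\end{equation}
a strict inequality between marginal likelihoods, and separate cases according
to whether the divergence in \eqref{eq:evidence} is finite. We keep two of their
ideas: \eqref{eq:gap} records the slack in their sufficiency bound, and they too
apply Assumption~\ref{a3} to a prior carried by $\Theta^*$. The simplification
comes from noticing that, once the bound is known to be attained, its equality
case already gives necessity. This removes both contradictions, the finiteness
check, the representation \eqref{eq:evidence}, the strict comparison of marginal
likelihoods, and the case distinction. The only posterior left in the proof is
that of a point mass.

\paragraph{Learning an unrestricted prior}
Each optimality condition has a familiar antecedent. Behind (A) is the classical
fact that maximum marginal likelihood favours point masses at
maximum-likelihood estimates, which appears, for instance, in the study of
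arbitrary contaminations of a prior by \citet{berger1986}. Behind (B) is the
fact that the prior minimizing an average KL penalty is the average of the
posteriors being penalized. This is well known in PAC-Bayes theory
\citep[Section~5]{vanerven2014} and for variational autoencoders
\citep{hoffman2016,tomczak2018}.

\paragraph{Deep ensembles and BNNs}
\citet{wilson2020} regard ensembles as approximating the Bayesian model average
under a fixed prior. \citet{wild2023} study objectives consisting of an expected
loss plus a divergence from a fixed reference measure, and identify ensembles
with the gradient flow of the unregularized objective. They note that mixtures
of point masses at global minimizers of the loss minimize this objective, which
corresponds to the vanishing of the first term in \eqref{eq:gap}. Learning the
prior is what allows the second term to vanish as well.

\section{Conclusions}

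We have shown that the characterization behind the empirical Bayes view of deep
ensembles can be read directly from the definition of the ELBO. The shortfall
from the maximal log-likelihood has one term for mass placed outside $\Theta^*$
and one for disagreement between the prior and the variational posterior. A
single point mass shows that both can be zero, and this proves the full result
of \citet{loaiza2025}.

\end{document}
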